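# What Can Be Probed and Steered Can Be Found: Learning Concepts from Next-Token Prediction Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear representation hypothesis says that a concept is a direction in a language model's representation, can be changed on its own, and can be read by a linear probe. We prove that these three properties, suitably quantified, imply a fourth: the concept can be found efficiently without labels. One algorithm, given only unlabeled representations, returns a list of probes that contains every such discrete concept and no probe that splits or mixes them. The guarantee holds for each concept separately. It needs no generative model for the rest of the representation, and no sparsity, independence or incoherence. The running time is polynomial when probe interference is polynomially small, and quasi-polynomial when it is a small constant. It follows that, in the latent variable model of Liu et al. (2025), concepts with a nearly additive and readable effect on token log-probabilities can be extracted from every sufficiently accurate next-token predictor. Dropping either of the first two properties makes the problem NP-hard, and a statistical query bound shows that the exponent must depend on the interference. The proof shows that each concept splits off as a direct summand of a sum-of-squares relaxation, however loose the relaxation is elsewhere.

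## 1 Introduction

Many human-interpretable concepts appear linearly in the representations of large language models (LLMs). Counterfactual pairs differ by a consistent vector, one concept can be altered while the others stay fixed, and a linear probe reads its value (Park et al., 2024). Checking any of this requires knowing the concept in advance. Interpretability also needs to find the concepts that nobody thought to label.

Liu et al. (2025) ask whether next-token prediction is enough to learn such concepts. They model concepts as discrete latent variables with arbitrary dependence, relate them linearly to the last layer, and leave their extraction as the main open direction. Liu et al. (2026) propose an extraction method based on a sparsity prior and evaluate it empirically. The efficient recovery guarantees we know, for sparse autoencoders (SAEs), dictionary learning and mixture models, all constrain the *whole* representation. It must be a sparse combination of dictionary vectors, or everything besides the target must be independent of it or well concentrated (Appendix A). The evidence for linearity, however, comes one concept at a time.

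*Can a concept be found without labels when we know only that this one concept is linear?*

We show that it can. The rest of the representation may hold dense or nonlinear features, variables correlated with the concept, or an encoded instance of an NP-hard problem.

**Contributions.** Sec. 2 formulates concepts through counterfactuals that the learner never observes. Sec. 3 gives the main theorem, which applies to any layer. Sec. 4 derives an end-to-end guarantee for next-token prediction from conditions on the data alone, and shows that the conditions allow superposition. Sec. 5 shows how to select concepts from the returned list. Appendix C proves the lower bounds.

## 2 Setup: One Concept in an Arbitrary Representation

Let $f\in\mathbb R^d$ be the representation of a random context. A *concept* is a random variable $c\in[K]$ together with a random tuple $F=(f^1,\dots,f^K)$ such that
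$$f=f^c .$$
Here $f^v$ is the representation the context would have had if the concept had taken the value $v$. An *attribute* of $c$ is an indicator $\mathbf 1[c\in T]$ with $\emptyset\ne T\subsetneq[K]$. The learner sees independent copies of $f$ and nothing else.

**No Model for the Remainder.** The law of $f^1$ is unrestricted apart from the conditions in Sec. 3 and a bound on its scale. The concept may depend on all of $F$.

**Notation.** The number $K\ge2$ is fixed. Constants, including those in $O(\cdot)$, depend only on $K$. A size parameter $n\ge\max(d,n_0)$ satisfies $(\mathbb E\|f\|^q)^{1/q}\le n\sqrt q$ for all $q\ge1$. The interference level is $\delta\in[1/n,\delta_0]$, where $\delta_0$ is a small constant. Put
$$\kappa=\left\lceil\frac{\log n}{\log(1/\delta)}\right\rceil .$$
Thus $\kappa$ is bounded when $\delta=n^{-\gamma}$ for a fixed $\gamma>0$, and always $\kappa\le\log n$. A quantity is *negligible* if it is at most $n^{-C_0\kappa^2}$, for a large constant $C_0$ that may differ between statements. For bounded $\kappa$ this is an inverse polynomial. A random vector $X$ is *$\rho$-subgaussian* if $(\mathbb E|\langle b,X-\mathbb EX\rangle|^q)^{1/q}\le\rho\sqrt q$ for all unit $b$ and all $q\ge1$.

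A *probe* is a function $t(f)=\langle b,f\rangle+b_0$ with $\|b\|\le1$ and $|b_0|\le n$. The norm bound fixes the scale of $f$. The probe's *decision* is $h=\mathbf 1[t>1/2]$.

**Definition 2.1.** A probe *represents* the attribute $\mathbf 1[c\in T]$ if, with probability at least $1-1/n$, we have $h(f^v)=\mathbf 1[v\in T]$ for all $v$. It *ignores* $c$ if, with probability at least $1-1/n$, we have $h(f^1)=\dots=h(f^K)$.

## 3 Theory: Linear Concepts Are Learnable Without Labels

Our conditions correspond to the three forms of the linear representation hypothesis discussed by Liu et al. (2025).

**Direction Condition.** For each $v$, the difference $f^v-f^1$ is $(\delta/\log n)$-subgaussian.

Its mean is the steering vector. Individual differences may deviate from the mean by a vector of length about $\delta\sqrt d/\log n$, which can far exceed the length of the steering vector.

**Overlap Condition.** For each $v$, $\ \mathbb P(c=v\mid F)\ge1/n$.

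This is our form of manipulability: changing the concept gives a context that could have occurred. It is the positivity assumption of causal inference. It allows the other variables to predict $c$ with probability $1-O(1/n)$.

**Probing Condition** (for an attribute $s$). Some probe satisfies $|t(f)-s|\le\delta$ except with negligible probability.

**Theorem 3.1.** *There is a randomized algorithm that takes $n,\delta,K$ and $n^{O(\kappa^2)}$ independent unlabeled samples, runs in time $n^{O(\kappa^2)}$, and returns a list of at most $n^{C\kappa}$ probes with the following guarantee.*

*Suppose the law of the samples is within negligible total variation distance of the law of $f$, and $c$ satisfies the Direction and Overlap Conditions. Then, with probability at least $1-e^{-n}$:*

- *(a) Every attribute of $c$ that satisfies the Probing Condition is represented by a probe in the list.*
- *(b) Every probe in the list either represents an attribute of $c$ or ignores $c$. Its value is within $2\delta$ of $\{0,1\}$ with probability at least $1-1/n$.*

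**Remark 3.2.** The algorithm does not depend on $c$. By a union bound, one list serves any polynomial number of concepts. Part (b) excludes, up to error $1/n$, probes that detect a concept only in some contexts, as happens with feature splitting and absorption in SAEs (Chanin et al., 2024).

**Idea of the proof.** Take $K=2$ and no noise, so that $f^2-f^1=a$. Consider any probe whose values on the data lie in $\{0,1\}$. By overlap, it is Boolean on both $f^1$ and $f^2$, so $\langle b,a\rangle\in\{0,\pm1\}$. If this number is $0$, the probe ignores $c$. Otherwise it represents an attribute of $c$.

Finding Boolean probes is NP-hard, so a convex relaxation may have many false solutions. We show that the false solutions obey the same dichotomy. Every feasible moment tensor is therefore close to the sum of a rank-one term for the concept and a remainder supported on a complementary hyperplane. A determinant argument finds a solution in which the rank-one term has noticeable weight. A random matrix pencil then separates that term from the remainder, about which we know only a trace bound. Appendix D gives the proof.

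## 4 Theory → Insights: When Next-Token Prediction Is Enough

### 4.1 From the Training Loss to Concepts

Consider the model of Liu et al. (2025),
$$p(\mathbf x,y)=\sum_{\mathbf c}p(\mathbf c)\,p(\mathbf x\mid\mathbf c)\,p(y\mid\mathbf c),\qquad \mathbf c=(c^1,\dots,c^m),$$
and a predictor $q(y\mid\mathbf x)\propto\exp(\mathbf f_{\mathbf x}(\mathbf x)^\top\mathbf f_y(y))$. Measure non-invertibility and excess cross-entropy by
$$\epsilon=\mathbb E\big[1-\max_{\mathbf c}p(\mathbf c\mid\mathbf x)\big],\qquad \Delta=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,q(\cdot\mid\mathbf x)\big).$$
Fix a scale $B\in(0,n]$. Let $z(\mathbf c)$ and $\hat z(\mathbf x)$ be the vectors $B\log p(\cdot\mid\mathbf c)$ and $B\log q(\cdot\mid\mathbf x)$, each centered to have coordinate sum zero. Note that $\hat z(\mathbf x)$ is a linear function of $\mathbf f_{\mathbf x}(\mathbf x)$.

**Theorem 4.1.** *Let $\delta\le\delta_0/4$, let $p(y\mid\mathbf c)\ge1/n$ for all $y,\mathbf c$, and let $c^k$ take $K$ values. Assume that:*

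- *$p(c^k=v\mid\mathbf c^{-k})\ge1/n$ for all $v$;*
- *the counterfactuals $z(v,\mathbf c^{-k})$ satisfy the Direction Condition;*
- *an attribute $s$ of $c^k$ satisfies the Probing Condition for $z(\mathbf c)$;*
- *$\epsilon$ is negligible.*

*Take any predictor with negligible $\Delta$. From its logits on unlabeled contexts one can compute, in time $n^{O(\kappa^2)}$, a list of $n^{O(\kappa)}$ linear classifiers on $\mathbf f_{\mathbf x}(\mathbf x)$. With probability at least $1-e^{-n}$, one of them predicts $s$ with error at most $1/n$.*

The four assumptions concern the data, and the predictor enters only through its loss. We do not use the log-posterior formula of Liu et al. (2025) or their diversity, TV and coverage conditions.

### 4.2 Superposition

The Probing Condition holds automatically for generic directions, even beside a much larger background.

**Proposition 4.2.** *Fix $A\ge1$ and $\gamma\in(0,1)$. Let $f=\sum_{i\le m}c_ia_i+r$, where $m\le d^A$ and the $a_i$ are independent uniform unit vectors in $\mathbb R^d$. Let $(c_1,\dots,c_m,r)$, with $c_i\in\{0,1\}$, have any law independent of the $a_i$ such that*
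$$\mathbb P(c_i=v\mid c_{-i},r)\ge d^{-A},\qquad \|r\|^2\le d^{1-\gamma},\qquad \mathbb P\Big(\sum_i c_i>d^{1-\gamma}\Big)=d^{-\omega(1)}.$$
*With probability $1-o(1)$ over the $a_i$, every $c_i$ satisfies all three conditions with $n=\lceil2d^A\rceil$ and $\delta=d^{-\gamma/4}$.*

All $m$ concepts are then found in polynomial time. To realize this example in Theorem 4.1, take $r$ discrete and use an isometric image of $f/B$ as the centered logit vector, with $B=2d^A$, enlarging $n$ if necessary.

## 5 Theory → Practice: From the List to the Concepts

The list may contain other nearly Boolean features of the representation. There are two ways to select from it.

**Naming a Concept.** Counterfactual pairs are expensive to construct. In the polynomial regime a constant number suffices, whatever the dimension.

**Corollary 5.1.** *Let a binary concept satisfy the three conditions, and draw $p=\lceil C\kappa\rceil+1$ independent pairs $(f^1,f^2)$. With probability $1-O(\kappa/n)$, some listed probe has $h(f^1)=1$ and $h(f^2)=0$ on all $p$ pairs, and every such probe represents $\mathbf 1[c=1]$.*

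**Complete Unmixing.** If the concepts account for the whole representation, no supervision is needed.

**Corollary 5.2.** *Let $f=a_0+\sum_{i\le m}c_ia_i+\xi$, with $m\le n$ and all $\|a_i\|\le n$. Suppose each $c_i\in\{0,1\}$ satisfies the Probing Condition and $\mathbb P(c_i=v\mid c_{-i})\ge1/n$. Suppose $\xi$ is centered, $(\delta/\log n)$-subgaussian and independent of the concepts.*

*In time $n^{O(\kappa^2)}$, without knowing $m$, one can output exactly $m$ pairs $(t_i,\hat a_i)$ with probability $1-o(1)$, as follows. After reordering, either $t_i$ represents $c_i$ and $\|\hat a_i-a_i\|\le1/n$, or $t_i$ represents $1-c_i$ and $\|\hat a_i+a_i\|\le1/n$.*

## 6 Conclusion

A discrete concept that can be steered and accurately probed can also be discovered, whatever else the representation contains. When the data give a concept a nearly additive and readable effect on the next token, low prediction loss is enough to learn it. The main remaining problems are a practical algorithm with the same guarantee and an extension to concepts of continuously varying intensity.

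---

# Appendix

## A Related Work

**Linearity of Representations.** Roeder et al. (2021), Park et al. (2024), Jiang et al. (2024) and Liu et al. (2025) study linear structure in softmax models. Nielsen et al. (2026) relate closeness of logits to similarity of representations. Garg et al. (2026) separate linear representation from linear accessibility and bound how many features can have both. Proposition 4.2 is a standard random-direction calculation of that kind. Squires and Ravikumar (2026) give a framework for identifiability of unsupervised concept extraction. Our question is computational.

**Sparse Autoencoders and Dictionary Learning.** Recovery is known in several sparse linear models (Arora et al., 2014; Barak et al., 2015; Ma et al., 2016; Novikov and White, 2023; Chen et al., 2025; Peng et al., 2026). Awasthi and Vijayaraghavan (2018) allow semirandom supports, and test a candidate direction by whether its projections are nearly discrete. Jaffe et al. (2018) allow dependent binary latents with a full-rank mixing matrix and Gaussian noise. Each of these works models the entire vector.

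**Hidden Directions.** Boolean and separating directions have been used to cluster Gaussian mixtures (Davis et al., 2021; Buhai and Steurer, 2023; Anderson et al., 2024). Sum-of-squares methods also cluster separated subgaussian components (Hopkins and Li, 2018; Diakonikolas et al., 2024). Vempala and Xiao (2011) separate independent subspaces. Here only the counterfactual *differences* are subgaussian, and the background may depend on the concept.

**Borrowed Techniques.** Error reduction by majority polynomials is classical (Buhrman et al., 2007). Our determinant potential comes from optimal design (Kiefer and Wolfowitz, 1960). Random contraction of a third moment is Jennrich's method (Harshman, 1970), applied to pseudo-moments by Ma et al. (2016). The vector $\lambda$ below is an inverse propensity weight, and Lemma D.1 is a standard moment bound (cf. Lasserre and Netzer, 2007). Proposition C.2 follows Diakonikolas et al. (2017, 2023). The new steps are the splitting of the relaxation and the extraction of one summand from an uncontrolled remainder.

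## B Limitations

The exponent is large, and the algorithm is not practical. Probes must be nearly two-valued outside an event of inverse polynomial probability, or inverse quasi-polynomial probability for constant $\delta$. We therefore do not recover posteriors on ambiguous contexts. Overlap excludes deterministic constraints between concepts, unless the concepts involved can be merged into one with boundedly many values. We do not prove that intermediate layers satisfy the conditions. Finally, there is a gap between our exponent $O(\kappa^2)$ and the statistical query exponent $\Omega(\kappa)$.

## C Further Justification for the Conditions

**Proposition C.1.** *Drop either the Direction or the Overlap Condition. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can return, with probability $2/3$, a list containing a probe with $\mathbb P(h\ne s)\le1/n$. This holds even for $K=2$ and an exact probe.*

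*Proof.* Positive 1-in-3 SAT is NP-hard (Schaefer, 1978). For an instance with $m$ variables, let $W\subset\mathbb R^{m+1}$ be defined by $x_i+x_j+x_k=x_0$ for each clause. Take a matrix whose columns are a rational orthogonal basis of $W$, with lengths in $[\sqrt{m+1},2\sqrt{m+1}]$. Let $f$ be a uniformly random row, and let $n=4(m+1)$.

A satisfying assignment with $x_0=1$ is an attribute with an exact probe. Drawing $f^1$ and $f^2$ independently from the two classes, and $c$ independently of both, gives Overlap. Taking instead $f^1=f^2=f$ gives Direction. A decision with error at most $1/n$ is correct on every row, so checking the list reveals the assignment. ∎

**Proposition C.2.** *Fix $\gamma\in(0,1/16]$, and let $n=d$ be large and $\delta=d^{-\gamma}$. Consider an algorithm that makes at most $d^{1/(64\gamma)}$ queries for expectations of $[-1,1]$-valued functions, with tolerance $d^{-1/(64\gamma)}$, and returns at most $e^{\sqrt d}$ probes. On some binary instance satisfying all three conditions, it returns a probe with $\mathbb P(h\neq s)\le1/n$ only with probability $o(1)$.*

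*Proof.* Constants here depend on $\gamma$. Put $\Lambda=d^{2\gamma}$, $p=2/d$ and $r=\lfloor1/(4\gamma)\rfloor$. Let $\phi$ be the standard normal density. Choose $\psi$, equal to a polynomial of degree at most $r$ on $[-1,1]$ and zero elsewhere, so that
$$\nu(x)=(1-p)(1+\psi(x))\phi(x)+p\,\phi(x-\Lambda)$$
has the same moments as $\phi$ in degrees $0,\dots,r$. This is a fixed nonsingular linear system with right side $O(p\Lambda^r)=o(1)$, so $|\psi|\le1/2$.

For a uniform unit vector $v$, let $X$ have density $\nu$ along $v$ and be independently standard normal on $v^\perp$. Let $s$ indicate the second component. Put $f=X/\Lambda$, with counterfactuals $f-sv$ and $f-sv+v$. Their difference is constant, and both values of $s$ have conditional probability at least $1/d$. The probe $\langle v,f\rangle$ satisfies the Probing Condition.

Let a query $\Psi(X)$ have Hermite tensors $\Psi_j$, so $\sum_j\|\Psi_j\|^2\le1$. Its expectation differs from its Gaussian expectation by
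$$\sum_{j>r}\big(p\Lambda^j/\sqrt{j!}+\beta_j\big)\langle\Psi_j,v^{\otimes j}\rangle,\qquad\text{where }\sum_j\beta_j^2\le1.$$
We have
$$\mathbb E_v\langle\Psi_j,v^{\otimes j}\rangle^2\le\|\Psi_j\|^2\,\|\mathbb Ev^{\otimes2j}\|=\|\Psi_j\|^2(\mathbb Ev_1^{2j})^{1/2}.$$
The moments $\mathbb Ev_1^{2j}$ decrease in $j$ and are at most $(2/d)^jj!$. So the difference has $L^2(v)$ norm $O(d^{-(r+1)/8})=O(d^{-1/(32\gamma)})$. By Chebyshev's inequality, the Gaussian answers are valid for all queries with probability $1-o(1)$. The list produced from those answers is independent of $v$.

A successful decision has acceptance probability at least $1/2$ under $N(\Lambda v,I)$ and at most $2p$ under $N(0,I)$. This forces $|\langle b/\|b\|,v\rangle|\ge1/(2\Lambda)$, which has probability $e^{-\Omega(d^{3/4})}$. A union bound over the list finishes the proof. ∎

## D Proof of Theorem 3.1

We count arithmetic operations on real numbers and treat eigendecompositions as exact. Set
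$$\ell_0=4\kappa,\quad R=n^{8\kappa},\quad J=2^{K+2}+101,\quad \ell=16J\kappa^2,\quad D=C_1\ell,\quad N=n^{C_2D}.$$
The integers $C_1$ and $C_2$ are chosen large, in that order, followed by $1/\delta_0$, $n_0$ and $C_0$. Note that $R\ge n^8$ and $\delta^{\ell/2}\le R^{-J}$.

### D.1 Tools

Let $\theta=(b,b_0)$ be formal variables, and write $t(f)=\langle b,f\rangle+b_0$. A *pseudo-expectation* is a linear functional $L$ on polynomials in $\theta$ of degree at most $2D$, with $L[1]=1$ and $L[p^2]\ge0$. It satisfies Cauchy–Schwarz.

Write $p\preceq q$ if $q-p$ is a sum of squares. Nonnegative univariate polynomials are sums of squares. For a vector $p$ of polynomials and a matrix $A$, we have $\|Ap\|^2\preceq\|A\|^2\|p\|^2$. Such inequalities between sums of squares may be multiplied. All certificates below have degree at most $2D$ once $C_1$ is large.

**Fact** (Diakonikolas et al., 2024, Theorem 1.6). *There is a universal $C'$ such that, for every centered $\rho$-subgaussian $X$ and every even $D$,*
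$$\mathbb E\langle b,X\rangle^D\preceq(C'\rho\sqrt D)^D\|b\|^D .$$

**Lemma D.1.** *Let $q$ be even, and let $p_1,\dots,p_k$ have degree at most $2D/q$. Every product $P$ of at most $q$ of them, with repetition, has $|L[P]|\le\max(1,\max_jL[p_j^q])$.*

*Proof.* Add $p_0=1$, and choose a product of exactly $q$ factors that maximizes $|L|$. Split it into halves $P_1P_2$. By Cauchy–Schwarz, $P_1^2$ is also a maximizer. Putting as many copies of one factor as possible into $P_1$ doubles its exponent or raises it to $q$. Repeating shows that some $p_j^q$ is a maximizer. ∎

Define
$$g(t)=t(1-t),\qquad\varphi_j(t)=\sum_{i\ge j}\binom{2j-1}{i}t^i(1-t)^{2j-1-i}.$$
This is the probability that a majority of $2j-1$ coins of bias $t$ show heads, and $\varphi_j(1-t)=1-\varphi_j(t)$. Call the sum of the absolute values of a polynomial's coefficients its *weight*. We use three properties.

- **(A1)** $t^j$ divides $\varphi_j$, and $(1-t)^j$ divides $1-\varphi_j$. These polynomials and the quotients have weight $O(1)^j$.
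- **(A2)** If $x\in\{0,1\}$ and $|t-x|\le\delta$, then $|\varphi_j(t)-x|\le(8\delta)^j\le\delta^{j/2}$.
- **(A3)** $\varphi_{j+1}-\varphi_j=\binom{2j-1}{j}(2t-1)g^j$.

The first two follow from the definition. The third counts the ways in which two more coins change the majority.

**Lemma D.2 (Amplified Boolean identities).** *Let $t_1,\dots,t_r$ be affine in $\theta$. Let each $e_i$ be a signed sum of at most four of $r$ variables. Suppose the polynomial $Q$ vanishes at every $x\in\{0,1\}^r$ at which all $e_i(x)=0$. There is $C_Q$, depending only on $r$ and $Q$, such that for $D\ge C_Q\ell$,*
$$\big|L[Q(\varphi_\ell(t_1),\dots,\varphi_\ell(t_r))]\big|\le(C_Q\delta)^\ell H,$$
*where $H=1+\sum_jL[t_j^D]+\sum_jL[(g(t_j)/\delta)^D]+\sum_iL[(e_i(t)/\delta)^D]$.*

*Proof.* Call a polynomial in $t_1,\dots,t_r$ *small* if it equals $\sum_jg(t_j)^\ell U_j+\sum_ie_i(t)^\ell U_i'$, where all multipliers have degree $O(\ell)$ and weight $O(1)^\ell$. Apply Lemma D.1 to the polynomials $t_j$, $g(t_j)/\delta$ and $e_i(t)/\delta$. It shows that small polynomials satisfy the claimed bound.

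For $x\in\{0,1\}^r$, let $P_x=\prod_{x_j=1}\varphi_\ell(t_j)\prod_{x_j=0}(1-\varphi_\ell(t_j))$. Then $\sum_xP_x=1$. By (A1), $P_x\cdot(t_j-x_j)^\ell$ is small, and $(t_j-x_j)^\ell$ divides $\varphi_\ell(t_j)-x_j$. Expanding $Q$ around $x$ shows that $P_x\cdot(Q(\varphi_\ell(t))-Q(x))$ is small.

It remains to show that $P_x$ is small when $Q(x)\ne0$. In that case some $e=e_i$ has $|e(x)|\ge1$. The constant $e(x)=e(t)-e(t-x)$ is a signed sum of at most five terms, each equal to $e(t)$ or to some $t_j-x_j$. Every term in the expansion of its $5\ell$-th power contains one of them to a power at least $\ell$. Hence $e(x)^{5\ell}P_x$ is small, and so is $P_x$. ∎

**Lemma D.3 (Random pencils).** *Let $M'$ be positive semidefinite with trace at most $R$, let $S$ be symmetric, and let $\zeta$ have density at most $R$. With probability at least $1-2/R$ the following holds. If $|\zeta|\le R$, then every unit $y$ with $\|(S-\zeta M')y\|\le R^{-41}$ has $\|M'y\|\le R^{-4}$.*

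*Proof.* Put $A=M'+R^{-42}I$, $W=A^{-1/2}SA^{-1/2}$ and $U=M'A^{-1/2}$. Then $\|U\|_F^2\le R$. Let $\Pi$ project onto the eigenvectors of $W$ with eigenvalue within $R^{-14}$ of $\zeta$. Each eigenvector is included with probability at most $2R^{-13}$. So $\mathbb E\|U\Pi\|_F^2\le2R^{-12}$, and $\|U\Pi\|_F^2\le R^{-11}$ with the stated probability.

For $x=A^{1/2}y$ we have $\|x\|^2\le2R$ and
$$\|(W-\zeta)x\|=\|A^{-1/2}(S-\zeta A)y\|\le R^{21}(R^{-41}+R\cdot R^{-42})=2R^{-20}.$$
Thus $\|(I-\Pi)x\|\le2R^{-6}$, and $\|M'y\|=\|Ux\|\le\sqrt2R^{-5}+2R^{-11/2}\le R^{-4}$. ∎

### D.2 The Algorithm

One run draws $f_1,\dots,f_N$ and forms two vectors of polynomials in $\theta$:
$$\sigma=N^{-1/2}\big(\varphi_\ell(t(f_i))\big)_{i\le N},\qquad\sigma_0=N^{-1/2}\big(\varphi_{\ell_0}(t(f_i))\big)_{i\le N}.$$
Let $V\subset\mathbb R^N$ consist of the vectors $(P(f_i))_i$ with $\deg P<2\ell_0$. Then $\sigma_0(\theta)\in V$ for all $\theta$, and $\dim V\le(d+1)^{2\ell_0-1}\le R$.

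1. Draw a standard Gaussian $\omega_0$ in $V$. For each $\alpha\in[-n,n]\cap R^{-J}\mathbb Z$, put $X=\langle\omega_0,\sigma\rangle-\alpha$. Let $\mathcal P_\alpha$ be the set of pseudo-expectations such that $|L[\theta^\beta]|\le(2n)^{|\beta|}$ for all monomials and
$$L[\|b\|^D]\le2,\quad L\Big[\tfrac1N\sum_ig(t(f_i))^D\Big]\le(3\delta)^D,\quad L[\|\sigma\|^8]\le2,\quad L[X^4]\le R^{-2J}.$$
Perform Steps 2–4 for each $\alpha$.

2. Start with $G=n^{-2}I$. Find $L\in\mathcal P_\alpha$ that maximizes $L[\sigma^\top G^{-1}\sigma]$ to additive error $1$. If the value found is below $1$, stop. Otherwise record $L$, add $L[\sigma\sigma^\top]$ to $G$, and repeat.

3. For each recorded $L$, draw a standard Gaussian $\omega\in\mathbb R^N$. Put $M=L[\sigma\sigma^\top]$ and $M_\omega=L[\langle\omega,\sigma\rangle\sigma\sigma^\top]$. For each $\zeta\in[-n,n]\cap R^{-48}\mathbb Z$, let $P$ project onto the eigenvectors of $M_\omega-\zeta M$ with eigenvalue in $[-R^{-42},R^{-42}]$. Let $y$ be a top left singular vector of $MP$. Give sample $i$ the label $\mathbf 1[|y_i|>1/(2\sqrt N)]$.

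4. For each labeling, choose a random set of $n^5$ samples. Find a probe within $2\delta$ of their labels, if one exists.

Perform $n$ independent runs. Then draw $n^8$ fresh samples, and keep the probes that are farther than $2\delta$ from $\{0,1\}$ on at most a $2n^{-3}$ fraction of them.

We show that one run finds a given attribute with probability $1-o(1)$. By coupling, we may assume that its samples have exactly the law of $f$.

### D.3 The Sample and Feasibility

Fix an attribute $\mathbf 1[c\in T_0]$ with probe $\theta_*$. Choose $v_1\in T_0$ and $v_2\notin T_0$. Define, for analysis only,
$$s_T=N^{-1/2}(\mathbf 1[c_i\in T])_i\ \ (T\subseteq[K]),\qquad \tilde\lambda=N^{-1/2}\left(\frac{\mathbf 1[c_i=v_1]}{\mathbb P(c=v_1\mid F_i)}-\frac{\mathbf 1[c_i=v_2]}{\mathbb P(c=v_2\mid F_i)}\right)_i .$$
Put $s=s_{T_0}$, $\ \lambda=\tilde\lambda/\langle\tilde\lambda,s\rangle$ and $w=\langle\lambda,\sigma\rangle$. Conditioning on $F$ gives $\mathbb E\langle\tilde\lambda,s\rangle=1$, $\ \mathbb E\|\tilde\lambda\|^2\le2n$, and
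$$\bar w:=\mathbb E\langle\tilde\lambda,\sigma\rangle=\mathbb E\big[\varphi_\ell(t(f^{v_1}))-\varphi_\ell(t(f^{v_2}))\big].$$

With probability $1-o(1)$, the following hold.

- **(S1)** The probe $\theta_*$ has error at most $\delta$ on all samples, and all $\|f_i\|\le n^{O(D)}$.
- **(S2)** $\|\lambda\|^2\le3n$, and each value of $c$ has sample frequency at least $1/(2n)$.
- **(S3)** Replace $w$ by $\bar w$, and replace $\frac1N\sum_ig(t(f_i))^D$ and each $\|\sigma-s_T\|^2$ by their expectations. For every $\alpha$ and every $L\in\mathcal P_\alpha$, this changes $L[\frac1N\sum_ig(t(f_i))^D]$ and $L[w^2\prod_T\|\sigma-s_T\|^2]$ by at most $n^{-D}$.

For (S3), these polynomials have $n^{O(D)}$ coefficients. Before the normalization of $\lambda$, each coefficient is an average of $N$ independent terms with second moment $n^{O(D)}$, as is the normalizer. Chebyshev's inequality makes every error smaller than any prescribed $n^{-O(D)}$ when $C_2$ is large. The bounds on $L[\theta^\beta]$ make the conclusion uniform in $L$.

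By (A2), $\|\sigma(\theta_*)-s\|\le R^{-J}$ and $\|\sigma_0(\theta_*)-s\|\le n^{-2}$. Hence the unit vector $2s-s_{[K]}$ is within $2n^{-2}$ of $V$. For $T\ne T_0$,
$$\langle2s-s_{[K]},\,s-s_T\rangle=\|s-s_T\|^2\ge1/(2n).$$
So the projection of $s-s_T$ on $V$ has norm at least $1/(5n)$. With probability $1-o(1)$, therefore,
$$\|\omega_0\|\le R,\qquad|\langle\omega_0,s\rangle|\le n,\qquad|\langle\omega_0,s-s_T\rangle|\ge2/R\quad(T\ne T_0).$$
From now on, let $\alpha$ be the grid point nearest to $\langle\omega_0,s\rangle$. Then $|X(\theta_*)|\le2R^{1-J}$, and evaluation at $\theta_*$ belongs to $\mathcal P_\alpha$.

Averaging over a cube of side $\exp(-n^{O(D)})$ around $\theta_*$ satisfies all inequalities strictly, including positivity. Thus the bounded set $\mathcal P_\alpha$ contains a ball of radius $\exp(-n^{O(D)})$ in the hyperplane $L[1]=1$. The ellipsoid method therefore returns an exactly feasible near-maximizer in time $n^{O(D)}$. The same applies to Step 4 for correct labels. Calls that exceed this budget are aborted.

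### D.4 Every Feasible Solution Splits

**Lemma D.4.** *Every $L\in\mathcal P_\alpha$ satisfies $L[w^2\|\sigma-s\|^2]\le R^{-100}$.*

*Proof.* We first show that
$$L\Big[w^2\prod_{T\subseteq[K]}\|\sigma-s_T\|^2\Big]\le2nR^{-J}.\tag{1}$$

Take independent copies $(F_j,c_j)$ of $(F,c)$, indexed by $j=0$, $j=1$ and the subsets $T\subseteq[K]$. Put $t_{j,v}=t(f_j^v)$. The population version of the polynomial in (1) is $\mathbb E\,Q(\varphi_\ell(t))$, where
$$Q(x)=(x_{0,v_1}-x_{0,v_2})(x_{1,v_1}-x_{1,v_2})\prod_T\big(x_{T,c_T}-\mathbf 1[c_T\in T]\big)^2 .$$
There are only $O(1)$ possible polynomials $Q$. Let $e_{j,v}(x)=x_{j,v}-x_{j,1}-x_{0,v}+x_{0,1}$.

Suppose $x$ is Boolean and all $e_{j,v}(x)=0$. Then all rows $x_j$ have the same differences between coordinates. If $x_{0,v_1}=x_{0,v_2}$, then $Q(x)=0$. Otherwise $x_0$ is not constant, and a nonconstant Boolean vector is determined by its differences. All rows then equal the indicator of a single set $T$, and the factor for that $T$ vanishes. So Lemma D.2 applies.

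We bound $\mathbb EH$ term by term. Since $L[g^D]\ge0$ pointwise, Overlap and (S3) give
$$\mathbb E\,L[g(t(f^v))^D]\le n\,\mathbb E\,L[g(t(f))^D]\le2n(3\delta)^D .$$
Next, $t^D\preceq2^D+g(t)^D$, because the inequality holds for all real $t$. Finally, $e_{j,v}(t)$ is the inner product of $b$ with a centered $(2\delta/\log n)$-subgaussian vector. As $\sqrt D=O(\log n)$, the Fact gives $\mathbb E\,L[e_{j,v}(t)^D]\le O(\delta)^D$.

Hence $\mathbb EH\le n\,O(1)^D$. The population value is at most $n\,O(\delta)^\ell\le n\delta^{\ell/2}\le nR^{-J}$, and (S3) gives (1).

We now remove the factors with $T\ne T_0$. Put $\mu_T=\alpha-\langle\omega_0,s_T\rangle$, so that $|\mu_T|\ge1/R$. Since $X+\mu_T=\langle\omega_0,\sigma-s_T\rangle$,
$$(1+X/\mu_T)^2\preceq R^4\|\sigma-s_T\|^2 .$$
We also have the univariate inequality
$$1\preceq4\prod_{T\ne T_0}(1+X/\mu_T)^2+(2^{K+1}RX)^2 .\tag{2}$$
Indeed, if the last term is below $1$, then each of the fewer than $2^K$ numbers $1+X/\mu_T$ is at least $1-2^{-K-1}$.

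Let $Y=w^2\|\sigma-s\|^2$. Lemma D.1 gives $L[\|\sigma\|^{2j}]\le2$ for $j\le4$, so $L[Y^2]=O(n^2)$. By Cauchy–Schwarz, $L[YX^2]=O(n)R^{-J}$. Multiplying (2) by $Y$ and using (1) yields
$$L[Y]\le O(n)R^{2^{K+2}-J}+O(n)R^{2-J}\le R^{-100}.\qquad∎$$

### D.5 Some Recorded Solution Gives the Concept Weight

**Lemma D.5.** *Step 2 records at most $R^2/3$ solutions, and one of them has $L[w^2]\ge R^{-2}$.*

*Proof.* By (A3), $\varphi_\ell-\varphi_{\ell_0}$ is a polynomial in $t/2$ and $g/(3\delta)$ of degree at most $\ell$ and weight at most $10(12\delta)^{\ell_0}$. Apply Lemma D.1 to its square and average over the sample. For every feasible $L$,
$$L[\|\sigma-\sigma_0\|^2]\le400(12\delta)^{2\ell_0}\le\delta^{\ell_0}\le n^{-4}.$$
Thus $L[\sigma\sigma^\top]$ has trace at most $2$, and its compression to $V^\perp$ has trace at most $n^{-4}$.

Each update at least doubles $\det G$, since $\det(G+M)\ge(1+\operatorname{tr}G^{-1}M)\det G$. After $j$ updates, Fischer's determinant inequality for $V\oplus V^\perp$ gives
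$$j\log2\le\log\det(n^2G)\le R\log(1+2jn^2)+jn^{-2}.$$
Therefore $j\le R^2/3$. This count holds for every grid point and every sample.

At termination, $\sigma(\theta_*)^\top G^{-1}\sigma(\theta_*)\le2$. By Cauchy–Schwarz,
$$1-o(1)\le\langle\lambda,\sigma(\theta_*)\rangle^2\le2\lambda^\top G\lambda\le\frac6n+2\sum_{L\text{ recorded}}L[w^2].$$
The sum is at least $1/3$, which proves the claim. ∎

The two degrees $\ell_0$ and $\ell$ serve different purposes. The weight $R^{-2}$ depends only on $\ell_0$, while $\ell$ makes the splitting error much smaller than this weight.

### D.6 Extracting the Concept

Fix the solution $L$ from Lemma D.5, and put $\pi=L[w^2]\ge R^{-2}$. Define
$$u=\sigma-ws=(I-s\lambda^\top)(\sigma-s).$$
Then $\langle\lambda,u\rangle=0$ identically, and $w-1=\langle\lambda,\sigma-s\rangle$. Both $L[w^2]$ and $L[\|u\|^2]$ are $O(n)$. By Lemma D.4, both $L[w^2\|u\|^2]$ and $L[w^2(w-1)^2]$ are $O(n)R^{-100}$. Coordinatewise Cauchy–Schwarz then bounds each of
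$$\|L[wu]\|,\qquad\|L[w^2u]\|,\qquad\|L[wuu^\top]\|_F,\qquad|L[w^3]-\pi|$$
by $O(n)R^{-50}$. Expanding $\sigma=ws+u$ and writing $M'=L[uu^\top]$ gives
$$M=\pi ss^\top+M'+E_2,\qquad L[\sigma^{\otimes3}]=\pi s^{\otimes3}+L[u^{\otimes3}]+E_3,\qquad\|E_2\|_F,\|E_3\|_F\le R^{-49}.$$

Let $\zeta_*=\langle\omega,s\rangle$ and $S=L[\langle\omega,u\rangle uu^\top]$. With probability $1-o(1)$, we have $|\zeta_*|\le n$, and the contraction of $E_3$ with $\omega$ has norm at most $R^{-48}$. Take the grid point $\zeta$ nearest to $\zeta_*$, and put $Z=M_\omega-\zeta M$. The rank-one terms cancel at $\zeta_*$, so
$$\|Z-(S-\zeta_*M')\|\le R^{-47}.\tag{3}$$

The matrix $S$ depends only on the component of $\omega$ orthogonal to $\lambda$. Conditionally on that component, $\zeta_*$ is Gaussian with standard deviation $\langle\lambda,s\rangle/\|\lambda\|\ge1/R$. So Lemma D.3 applies. By (3), every unit vector in the range of $P$ satisfies its hypothesis. With probability $1-o(1)$ we get $\|M'P\|\le R^{-4}$, and hence
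$$\|MP-\pi s(Ps)^\top\|\le2R^{-4}.\tag{4}$$

Since $S\lambda=M'\lambda=0$, (3) gives $\|Z\lambda\|\le R^{-47}\|\lambda\|$. Thus $\|\lambda-P\lambda\|\le R^{-5}\|\lambda\|\le1/2$, and
$$\|Ps\|\,\|\lambda\|\ge\langle s,P\lambda\rangle\ge1/2 .$$
By (S2), the rank-one matrix in (4) has norm at least $R^{-2}/O(n)\ge R^{-3}$. So $y$ is within $O(1/R)$ of $\pm s/\|s\|$. The entries of $s/\|s\|$ are either zero or at least $N^{-1/2}$. Step 3 therefore mislabels only an $O(R^{-2})$ fraction of the sample.

### D.7 Completing the Proof

**Part (a).** With probability $1-o(1)$, all $n^5$ points chosen in Step 4 are labeled correctly. Then $\theta_*$ is feasible in that step.

The sets $\{(f,x):|t(f)-x|>2\delta\}$ are unions of two halfspaces and have VC dimension $O(d)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability $1-o(1)$ every such set missed by $n^5$ independent points has measure $O(dn^{-5}\log n)\le n^{-3}$. So the returned probe is within $2\delta$ of the attribute except with probability $n^{-3}$. By Overlap, it is correct on all counterfactuals except with probability $Kn^{-2}$. It therefore represents the attribute.

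All $n$ runs fail with probability at most $e^{-2n}$, and there are at most $2^K$ attributes. By Hoeffding's inequality, every frequency in the final test is accurate to $n^{-3}/2$ except with probability $e^{-\Omega(n^2)}$. So the probes just found are kept.

**Part (b).** On the same event, each kept probe is within $2\delta$ of $\{0,1\}$ except with probability $3n^{-3}$. Let $a_v=\mathbb E(f^v-f^1)$. By Overlap and Direction, the following holds outside an event of probability $3Kn^{-2}+e^{-\Omega(\log^2n)}\le1/n$: for all $v$,
$$|t(f^v)-h(f^v)|\le2\delta\qquad\text{and}\qquad|\langle b,f^v-f^1-a_v\rangle|\le\delta .$$
Then $h(f^v)-h(f^1)$ is the integer nearest to $\langle b,a_v\rangle$, which does not depend on $F$. If all these integers vanish, the probe ignores $c$. Otherwise they determine the nonconstant Boolean vector $(h(f^v))_v$, and the probe represents an attribute.

**Cost.** The two grids, the number of recorded solutions and the number of runs are all $n^{O(\kappa)}$. Each matrix computation or convex program takes time $n^{O(D)}=n^{O(\kappa^2)}$. ∎

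## E Proofs for Section 4

**Proof of Theorem 4.1.** We have
$$\mathbb E\,\mathrm{TV}\big(p(\cdot\mid\mathbf c),p(\cdot\mid\mathbf x)\big)\le\mathbb E[1-p(\mathbf c\mid\mathbf x)]=\mathbb E\Big[1-\sum_{\mathbf c}p(\mathbf c\mid\mathbf x)^2\Big]\le2\epsilon .$$
By the inequalities of Pinsker and Markov, $\mathrm{TV}(p(\cdot\mid\mathbf c),q(\cdot\mid\mathbf x))\le n^{-5}$ except with probability $\eta=n^5(2\epsilon+\sqrt\Delta)$. On this event all log-probabilities agree to within $2n^{-4}$. The vocabulary has at most $n$ tokens, so $\|\hat z(\mathbf x)-z(\mathbf c)\|\le n^{-2}$.

Given $\mathbf c^{-k}$, draw $\mathbf x^v\sim p(\mathbf x\mid v,\mathbf c^{-k})$ for each $v$, independently of $c^k$, and set $\mathbf x=\mathbf x^{c^k}$. This gives the correct joint law. Let $f^v=\hat z(\mathbf x^v)$ if this vector is within $n^{-2}$ of $z(v,\mathbf c^{-k})$, and let $f^v=z(v,\mathbf c^{-k})$ otherwise. Then $f=\hat z(\mathbf x)$ except with probability $\eta$.

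Overlap holds because $F$ and $c^k$ are independent given $\mathbf c^{-k}$. The differences are $(\delta/\log n+4n^{-2})$-subgaussian. The probe error is at most $\delta+n^{-2}$ outside a negligible event, and $\|f\|\le n^3$. Apply Theorem 3.1 with parameters $(n^3,4\delta)$, which changes $\kappa$ by a constant factor. The resulting classifier has error at most $n^{-3}+\eta\le1/n$. ∎

**Proof of Proposition 4.2.** Form counterfactuals by changing $c_i$ alone. Direction and Overlap are immediate. The probe $\langle a_i,f\rangle$ has error
$$\langle a_i,r\rangle+\sum_{j\ne i}c_j\langle a_i,a_j\rangle .$$
Condition on $(c,r)$ with $\sum_jc_j\le d^{1-\gamma}$. A coordinate $U$ of a uniform unit vector satisfies $\mathbb Ee^{xU}\le e^{x^2/(2d)}$. So each of the two terms exceeds $\delta/2$ in absolute value with probability at most $2e^{-d^{\gamma/2}/8}$. The failure probability, averaged over the $a_j$, is thus $d^{-\omega(1)}$. Markov's inequality and a union bound over $i$ finish the proof. ∎

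## F Proofs for Section 5

**Proof of Corollary 5.1.** A probe representing $\mathbf 1[c=1]$ passes with probability at least $1-p/n$. By Theorem 3.1(b), any other listed probe passes with probability at most $n^{-p}$. There are at most $n^{C\kappa}$ of them. ∎

**Proof of Corollary 5.2.** Form counterfactuals by changing $c_i$ alone, and apply Theorem 3.1 with size parameter $n^{40}$. Let $\mathcal H$ be the set of decisions, and put $\varepsilon=n^{-40}$ and $\bar f=f-\xi$. For $\mathcal H'\subseteq\mathcal H$, define
$$\mathrm{cost}(\mathcal H')=\min\mathbb E\|f-\Phi\|^2\quad\text{over}\quad\Phi=\alpha_0+\sum_{h\in\mathcal H'}\alpha_hh(f),\quad\|\alpha_0\|+\sum_h\|\alpha_h\|\le n^3 .$$
This is a convex program. Polynomially many samples estimate its objective uniformly to within $n^{-17}$.

By Theorem 3.1(b) and the tail bound on $\xi$, we have $\mathbb P(h(f)\ne h(\bar f))\le2\varepsilon$. Since $\xi$ is centered and independent of $\bar f$, Cauchy–Schwarz gives
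$$\mathbb E\|f-\Phi\|^2=\mathbb E\|\xi\|^2+\mathbb E\|\bar f-\Phi\|^2+O(n^{-17}).$$
Say that $h$ *matches* $i$ if it represents $c_i$ or $1-c_i$. If $\mathcal H'$ contains a match for every $i$, its cost is $\mathbb E\|\xi\|^2+O(n^{-17})$.

Let $\lambda_i=(2c_i-1)/p(c_i\mid c_{-i})$, so that $\mathbb E\lambda_i^2\le2n$. Write $f^{i,1}$ and $f^{i,0}$ for the counterfactuals of $c_i$. Then
$$\mathbb E[\lambda_i(\bar f-\Phi)]=a_i-\sum_h\alpha_h\,\mathbb E\big[h(f^{i,1})-h(f^{i,0})\big].\tag{5}$$
Probing and Overlap imply $\|a_i\|\ge1-2\delta$. If $\mathcal H'$ contains no match for $i$, all its members ignore $c_i$, and (5) has norm at least $1/2$. Its cost is then at least $\mathbb E\|\xi\|^2+1/(9n)$.

Let $\mathrm{dist}(h,h')=\min\{\mathbb P(h\ne h'),\mathbb P(h=h')\}$. A match for $i$ is within $\varepsilon$ of $c_i$. By Overlap, every other listed decision is at distance at least $(1-\varepsilon)/n$ from $c_i$. Estimate all distances within the list to accuracy $n^{-2}$. Keep $h$ if deleting all decisions within estimated distance $1/(2n)$ of it raises the cost by more than $1/(20n)$.

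If $h$ matches $i$, the deletion removes every match for $i$, so $h$ is kept. If $h$ matches nothing, the deletion removes no match, so $h$ is discarded. The survivors form exactly $m$ clusters. Choose one decision from each and solve the program once more. Its solution has $\mathbb E\|\bar f-\Phi\|^2=O(n^{-17})$. By (5), the coefficient of the match for $i$ is within $O(n^{-8})$ of $\pm a_i$, with the stated sign. ∎
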